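# Scratch Tokens for Transformers on Noisy Manifolds: An Inverse-Square Law in the Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Havrilla, Lai, Cloninger and Liao proved that transformers approximate $\alpha$-Hölder functions of the projection onto a $d$-dimensional manifold in $\mathbb R^D$, uniformly on a tube around the manifold. Their network is causal, and for accuracy $\epsilon$ it appends $O(D\epsilon^{-d/\alpha})$ scratch tokens to the input. We determine how far this number can be reduced. For clean inputs, a constant number suffices. For noisy inputs, the worst-case number needed by causal transformers with $L$ blocks is $\epsilon^{-\Theta(1/(\alpha L^2))}$, with absolute constants in the exponent, for $19\le L\le(\ln\epsilon^{-1})^{1/4}$. Both bounds allow any number of heads and exact real arithmetic. If the manifold also has bounded third derivatives, depth $\Theta(\ln\ln\epsilon^{-1})$ is necessary and sufficient with polylogarithmically many scratch tokens, and the original number of heads suffices.

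## 1 Introduction

A transformer keeps its intermediate results in its tokens. Appending blank *scratch tokens* gives it room to compute, but the cost of attention is quadratic in the sequence length. Approximation theory uses such tokens freely. For $\alpha$-Hölder functions on a $d$-dimensional manifold, the networks of Havrilla and Liao [2024] and Shi and Liao [2026] use on the order of $\epsilon^{-d/\alpha}$ tokens.

Data rarely lie exactly on a manifold. Cloninger and Klock [2021] therefore considered targets
$$f(x)=g(\pi_{\mathcal M}(x)),\qquad x\in\mathcal M(q),\tag{1}$$
where $\pi_{\mathcal M}$ is the nearest-point projection and $\mathcal M(q)$ is the tube of radius $q$ times the local reach. Wu and Maggioni [2026] study estimation in this model. Shen et al. [2025] approximate (1) by a ReLU-attention transformer with $O(d+\ln\ln\epsilon^{-1})$ blocks and $O(D\epsilon^{-d/\alpha})$ heads and tokens. Each of their heads writes to the right of the token it reads, so a causal mask leaves their network unchanged.

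Existing lower bounds do not say whether these tokens are needed. Counting parameters does not help, because scratch tokens carry none. The circuit descriptions of padded transformers [Svete et al., 2026] concern discrete inputs. The bound of Chen, Peng and Wu [2024] for multi-layer causal transformers limits the product of heads, dimension and precision. The bounds for real arithmetic of Kozachinskiy [2024] and Dooley et al. [2026] use VC dimension, which grows with the number of heads.

We prove matching bounds that do not involve the number of heads.

**Lower Bound:** At depth $L$, some manifolds of bounded volume and reach bounded below require $\epsilon^{-\Omega(1/(\alpha L^2))}$ scratch tokens (Theorem 1). At the depth used by Shen et al., this is $\exp(\Omega(\ln\epsilon^{-1}/(\ln\ln\epsilon^{-1})^2))$. The reason is that projecting a noisy point can force a chain of dependent table lookups.

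**Matching Upper Bound:** Coarse-to-fine search gives an exponent of order $1/L$. We show that $1/L^2$ is attainable, with an exponent independent of $d$ (Theorem 2).

**Constructions with Few Heads:** With only $O(D\epsilon^{-d/\alpha})$ heads we attain the exponent $O(1/L)$, and the optimal exponent $2^{-\Theta(L)}$ when third derivatives are bounded (Theorem 3).

*Table 1. Scratch tokens needed at a large fixed depth $L$ as $\epsilon\to0$, in the worst case over $D\le\epsilon^{-1/\alpha}$.*

| Inputs | Heads | Scratch tokens |
|---|---|---|
| clean | $O(D\epsilon^{-d/\alpha})$ | $O(1)$ |
| noisy | unrestricted | $\epsilon^{-\Theta(1/L^2)}$ |
| noisy | $O(D\epsilon^{-d/\alpha})$ | between $\epsilon^{-\Omega(1/L^2)}$ and $\epsilon^{-O(1/L)}$ |
| noisy, bounded third derivatives | $O(D\epsilon^{-d/\alpha})$ | $\epsilon^{-2^{-\Theta(L)}}$ |

Section 2 gives definitions, Section 3 states the results, and Section 4 proves them. Section 5 discusses their scope. Auxiliary proofs are in the appendices.

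## 2 Preliminaries

### 2.1 Manifold

Let $\mathcal M\subset\mathbb R^D$ be a smooth compact connected submanifold of dimension $d\ge1$ without boundary. Write $d_{\mathcal M}$ for geodesic distance and $\Pi_z$ for the orthogonal projector onto the tangent space at $z$.

**Definition 1 (Reach and Tube).** The local reach $\tau_{\mathcal M}(z)$ is the distance from $z$ to the set of points with more than one nearest point in $\mathcal M$. The reach is $\tau_{\mathcal M}=\inf_z\tau_{\mathcal M}(z)$, and
$$\mathcal M(q)=\{z+u:\ z\in\mathcal M,\ \Pi_zu=0,\ \|u\|<q\tau_{\mathcal M}(z)\}.$$

We use three known facts.

- **(F1)** $\tau_{\mathcal M}\ge\tau$ if and only if $\|(I-\Pi_z)(z'-z)\|\le\|z'-z\|^2/(2\tau)$ for all $z,z'\in\mathcal M$ [Federer, 1959, Theorem 4.18].
- **(F2)** If $\Pi_zu=0$ and $\|u\|<\tau_{\mathcal M}(z)$, then $\pi_{\mathcal M}(z+u)=z$ [Cloninger and Klock, 2021].
- **(F3)** If $\|z-z'\|\le\tau_{\mathcal M}/4$, then $d_{\mathcal M}(z,z')\le2\|z-z'\|$ and $\|\Pi_z-\Pi_{z'}\|\le2(\|z-z'\|/\tau_{\mathcal M})^{1/2}$. For $r\le\tau_{\mathcal M}/4$, the volume of $\mathcal M\cap B(z,r)$ is comparable to $r^d$, with constants depending on $d$ [Niyogi et al., 2008; Aamari and Levrard, 2018].

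### 2.2 Transformer Network Class

**Definition 2 (Causal Transformer).** A network with $s$ scratch tokens has $\ell=D+s$ tokens in $\mathbb R^{d_{embed}}$. Token $i$ starts as
$$h_i=(x^i,0,\dots,0,\mathcal I_i,1),\qquad \mathcal I_i=\big(\cos\tfrac{i\pi}{2\ell},\sin\tfrac{i\pi}{2\ell}\big),$$
with $x^i=0$ for $i>D$. Each block applies, to all tokens simultaneously,
$$h_i\leftarrow h_i+\sum_{(Q,K,V)}\sum_{j\le i}\sigma(\langle Qh_i,Kh_j\rangle)Vh_j,\qquad\text{then}\qquad h_i\leftarrow h_i+{\rm FFN}(h_i).$$
Here $\sigma$ is the ReLU, the outer sum runs over the heads, and FFN is a ReLU network. The output is the first entry of $h_\ell$.

This is the architecture of Shen et al., with the embedding used in their proof and the mask $j\le i$.

## 3 Depth and Token Complexity of Transformers

### 3.1 Assumptions

**Assumption 1 (Manifold).** We have $\tau_{\mathcal M}\ge1/\Lambda$, ${\rm Vol}(\mathcal M)\le\Lambda$, $q\in(0,1)$ and $\mathcal M(q)\subseteq[0,1]^D$.

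**Assumption 2 (Target Function).** The function $f$ has the form (1), with $|g|\le1$ and $|g(z)-g(z')|\le d_{\mathcal M}(z,z')^\alpha$ for some $\alpha\in(0,1]$.

The next assumption is used only where stated.

**Assumption 3 (Bounded Third Derivatives).** For each $z\in\mathcal M$ there is a map $\varphi_z$ from $B(0,1/\Lambda)\subset\mathbb R^d$ into $\mathcal M$ with $\varphi_z(0)=z$. It does not decrease distances, its image contains $\mathcal M\cap B(z,1/\Lambda)$, and its first three derivatives have norm at most $\Lambda$.

The symbols $O(\cdot)$ and $\lesssim$ hide dependence on $d,q,\alpha,\Lambda$ only.

### 3.2 Lower Bound

**Theorem 1.** *There are absolute constants $C,\Lambda_0$ with the following property. Given $d,q,\alpha$, $\Lambda\ge\Lambda_0$, $L\ge1$, $s\ge0$ and $d_{embed}$, put*
$$B=L\ln(s+d+2)+L^2\ln(2Ld_{embed})+\ln(1/q).$$
*For every $D\ge e^{CB}$ there are $\mathcal M$ and $f$ satisfying Assumptions 1 and 2 such that every causal transformer $\rm T$ with at most $L$ blocks and at most $s$ scratch tokens satisfies*
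$$\|{\rm T}-f\|_{L^\infty(\mathcal M(q))}\ge\tfrac12\exp(-C\alpha LB).$$
*If $\mathcal M$ must also satisfy Assumption 3, the same holds with $\frac12\exp(-C\alpha2^LB)$.*

The number of heads, the weights and the feed-forward networks are arbitrary.

### 3.3 Upper Bounds

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $J$ be an integer with $1\le J\le\ln\epsilon^{-1}$. There is a causal transformer with error at most $\epsilon$ on $\mathcal M(q)$ and*
$$L=9J+10,\qquad d_{embed}=9,\qquad s=O\big(\epsilon^{-24/(\alpha J^2)}\ln^{26}(D/\epsilon)\big).$$

Fix $d,q,\alpha$ and $\Lambda\ge\Lambda_0$. Let $s^*(\epsilon,L)$ be the least number of scratch tokens that suffices, with $L$ blocks and $d_{embed}=9$, for all targets satisfying Assumptions 1 and 2 with $D\le\epsilon^{-1/\alpha}$.

**Corollary 1.** *There are absolute constants $c_1,c_2>0$ such that, for all sufficiently small $\epsilon$ and $19\le L\le(\ln\epsilon^{-1})^{1/4}$,*
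$$\epsilon^{-c_1/(\alpha L^2)}\le s^*(\epsilon,L)\le\epsilon^{-c_2/(\alpha L^2)}.$$

*Proof.* Take $s=\lceil\epsilon^{-c_1/(\alpha L^2)}\rceil$ with $c_1=1/(4C)$. Since $L^3\ln L=o(\ln\epsilon^{-1})$, we have $C\alpha LB\le\frac12\ln\epsilon^{-1}$. Theorem 1 then gives error at least $\frac12\sqrt\epsilon>\epsilon$ in an admissible dimension. For the upper bound, take $J=\lfloor(L-10)/9\rfloor\ge L/28$ in Theorem 2. Its constant and logarithmic factors are at most $\epsilon^{-1/L^2}$ for small $\epsilon$. ∎

Theorem 2 does not bound the number of heads. The next result keeps the head count and embedding dimension of Shen et al.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $\epsilon\in(0,1/2)$ and $J\ge2$. There is a causal transformer with error at most $\epsilon$ on $\mathcal M(q)$, with $d_{embed}=5$, $O(J)$ blocks, $O(D\epsilon^{-d/\alpha})$ heads per block, and*
$$s=O\big(J\epsilon^{-2d/(\alpha J)}\big).$$
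*Under Assumption 3, $s=O(J+\epsilon^{-d2^{-J}/\alpha})$ suffices. If accuracy is required only on $\mathcal M$, then $O(1)$ blocks and $O(1)$ scratch tokens suffice.*

Under Assumption 3, therefore, $O(\ln\ln\epsilon^{-1})$ blocks and scratch tokens suffice. By Theorem 1, any polylogarithmic $s$ with fixed $d_{embed}$ requires $L\ge(1-o(1))\log_2\ln\epsilon^{-1}$.

## 4 Proof of Main Results

### 4.1 Basic Tools

The four lemmas below are proved in Appendix A. Write $\bar x=\pi_{\mathcal M}(x)$, and let $Z_h$ be a maximal $h$-separated subset of $\mathcal M$ in the Euclidean metric.

**Lemma 1 (Geometry).** *Under Assumption 1:*

1. *For $x\in\mathcal M(q)$ and $z\in\mathcal M$, we have $\|x-z\|\lesssim1$ and*
$$(1-q)\|z-\bar x\|^2\le\|x-z\|^2-\|x-\bar x\|^2\le2\|z-\bar x\|^2.\tag{2}$$
2. *A ball of radius $r\ge h$ contains $O((r/h)^d)$ points of $Z_h$. Also $d_{\mathcal M}(z,z')\lesssim\|z-z'\|\lesssim1$ on $\mathcal M$.*
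3. *There is a linear map $A:\mathbb R^D\to\mathbb R^{d_0}$, with $d_0\lesssim1$, such that $\frac12\|z-z'\|\le\|Az-Az'\|\le\|z-z'\|$ on $\mathcal M$.*

**Lemma 2 (Sparse Codes).** *Let $w_1,\dots,w_n$ have norm at most one, put $|u|=\max_j|\langle w_j,u\rangle|$, and let $\eta\in(0,1)$. There are a finite set $\mathcal C$ of codewords and a continuous map $p$ from the Euclidean unit ball to probability vectors on $\mathcal C$ with the following properties. Each $p(u)$ has $O(\eta^{-6}\ln^3(2n+1))$ nonzero entries, and $p_c(u)>0$ implies $|u-c|\le\eta$.*

Split the input coordinates, starting from the last, into consecutive groups $I_1,\dots,I_P$ of sizes $1,2,4,\dots$. The group $I_P$ may be incomplete.

**Definition 3 (Protocol).** In each round, each group writes a fixed number of reals on a board. Each is a continuous function of that group's coordinates and of the numbers from earlier rounds. The output is a continuous function of the board. The *size* is the total count of numbers written.

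**Lemma 3 (Simulation).** *The output of a protocol with $J$ rounds and size $K$ is a uniform limit on $[0,1]^D$ of causal transformers with $3J+4$ blocks, $d_{embed}=9$ and at most $2(K+1)^2$ scratch tokens.*

A *lookup gate* computes $\varphi_0(u)+\sum_j\varphi_j(u)y_j$, where $u$ and the $y_j$ are inputs or earlier gates and the $\varphi_j$ are continuous and piecewise linear. Sums, products and ReLUs are special cases.

**Lemma 4 (Lookup Gates).** *Consider a circuit of $s$ lookup gates, with depth $J$ and at most $m$ linear pieces in total in each layer. It is computed exactly on $[0,1]^D$ by a causal transformer with $d_{embed}=5$, $2J$ blocks, $s$ scratch tokens and $O(m)$ heads per block.*

### 4.2 Proof of Theorem 1

We define a lookup task that $L$ blocks cannot solve, and then build a manifold whose projection solves it. The task is a tree version of the sequential composition of Chen, Peng and Wu [2024]. Nested rescalings were used for round lower bounds in linear programming by Assadi, Karpov and Zhang [2019].

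**• A Walk Through Tables**

Put $R=L+1$, $k=d_{embed}$, $n_0=s+d+2$, and
$$b=\lceil2\log_2n_0+2R\log_2(16R^3k)\rceil,\qquad N=2^b,\qquad W=8R^2kb.$$
The inequality $\log_2b\le b/(2R)+\log_2(2R)$ gives $N\ge n_0W^R$.

A *node of level $r$* is a word $v=(p_1,w_1,\dots,p_{r-1},w_{r-1})$ of integers with $0\le p_i<N$ and $0\le w_i<W$. A *table* assigns a real number $y_v\in[0,N-1]$ to every node of level at most $R$. A *key* is a word $w=(w_1,\dots,w_L)$, and we set $w_R=0$.

The *walk* of $(y,w)$ starts at the empty word $v_1$. It reads $p_r=y_{v_r}$ and moves to $v_{r+1}=(v_r,p_r,w_r)$. It *succeeds* if $p_1,\dots,p_R$ are all integers.

**Proposition 1.** *Consider a causal transformer with $L$ blocks whose tokens are, in order, any number of constant tokens, the nodes of levels $R,R-1,\dots,1$, and at most $n_0$ tail tokens. Suppose the initial state of node $v$ is a continuous function of $y_v$, and the initial tail states depend only on $w$. Then there are a key $w$ and tables $y,y'$ such that both walks succeed, their digits $p_R$ have different parity, and the two outputs are equal.*

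The proof is in Appendix B.

**• Constructing the Manifold**

Take $\beta=2$ for the first claim of the theorem and $\beta=3$ for the second. With a small absolute constant $c_0$, define
$$\eta=\frac q{100N^R},\qquad c=\frac{c_0q}R,\qquad\kappa=\frac{c\eta}{20W},$$
$$\rho_1=1,\qquad\rho_{r+1}=\kappa\rho_r^{\beta-1},\qquad\mu_r=20\rho_{r+1}.$$
For a node $v$ of level $r\le R+1$, let
$$\theta_v=\sum_{i<r}\mu_i(Wp_i+w_i),\qquad t_v=\frac{\theta_v}{\sqrt{1+\theta_v^2}}.$$
If $v$ has level $r\le R$ and $v'$ extends $v$, then
$$0\le\theta_{v'}-\theta_v\le2NW\mu_r\le q\rho_r/50.\tag{3}$$
Two distinct nodes of level $r$ first differ at some index $i<r$. By (3), their values of $\theta$ differ by at least $\mu_i-\rho_{i+1}\ge19\rho_r$. Since $dt/d\theta\in[\frac12,1]$ on $[0,\frac1{50}]$,
$$|t_v-t_{v'}|\ge9\rho_r\quad\text{for distinct nodes of level }r.\tag{4}$$

Fix a smooth $\phi$ supported in $[-2,2]$ with $\phi(u)=u$ on $[-1,1]$. For each node of level $r\le R$, put
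$$\gamma_v(t)=c\rho_r^\beta\,\phi\big((t-t_v)/\rho_r\big),$$
and let $\gamma=(\gamma_v)_v$. By (4), the supports within a level are disjoint. Hence $\gamma$ and its first $\beta$ derivatives are bounded by an absolute multiple of $cR=c_0q$. For small $c_0$, the map
$$\Gamma(t)=\Big(\gamma(t),\ \sqrt{(q/50)^2-\|\gamma(t)\|^2}\Big)$$
is smooth, and its first $\beta$ derivatives have norm at most $\frac12$. Define
$$\mathcal M_0=\{(\Gamma(z_1),z):z\in\mathbb S^d\},$$
ordering the node coordinates as in Proposition 1. There are at most $2N^{2L}$ of them. Zero coordinates may be added in front to reach any larger $D$.

To bound the reach, let $\xi$ be the tangential part of $z'-z$ at $z\in\mathbb S^d$. Then $\|z'-z-\xi\|=\frac12\|z'-z\|^2$. By Taylor's formula, the corresponding chord of $\mathcal M_0$ is within $\|z'-z\|^2$ of the tangent vector $(\Gamma'(z_1)\xi_1,\xi)$. So (F1) gives $\tau_{\mathcal M_0}\ge\frac12$.

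The volume is at most $2\,{\rm Vol}(\mathbb S^d)$, which is bounded uniformly in $d$. When $\beta=3$, Assumption 3 follows by lifting the charts $a\mapsto\sqrt{1-\|a\|^2}\,z+a$, where $a\perp z$ and $\|a\|<\frac12$.

All points of $\mathcal M_0$ have the same norm, which is less than $1.1$. The origin thus has many nearest points, so every local reach is less than $1.1$ and $\mathcal M_0(q)\subset B(0,3)$. Let $\mathcal M$ be the image of $\mathcal M_0$ under $x\mapsto\frac12\mathbf 1+x/6$. It satisfies the required assumptions with an absolute $\Lambda_0$.

**• The Projection Performs the Walk**

Before rescaling, consider the input
$$x(y,w)=(\eta y,\ 0,\ a_w,\ 1,\ 0,\dots,0),\qquad a_w=\sum_{r\le L}\mu_rw_r.$$
Suppose the walk succeeds. Write $\theta=\theta_{v_{R+1}}$ and $t=t_{v_{R+1}}$, and put
$$z=\frac{(\theta,1,0,\dots,0)}{\sqrt{1+\theta^2}},\qquad x^\circ=(\Gamma(t),z)\in\mathcal M_0.$$
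By (3), $|t-t_{v_r}|<\rho_r$ for every $r\le R$. Thus $\gamma'_{v_r}(t)=c\rho_r^{\beta-1}$, and the other bumps of level $r$ vanish near $t$. Therefore
$$\langle\eta y,\gamma'(t)\rangle=\sum_{r\le R}\mu_rWp_r=\theta-a_w.$$

A tangent vector at $x^\circ$ has the form $(\Gamma'(t)\xi_1,\xi)$ with $\xi\perp z$. Its inner product with $x(y,w)$ is $\theta\xi_1+\xi_2=0$. It is also orthogonal to $x^\circ$, because $\mathcal M_0$ lies on a sphere about the origin. So $x(y,w)-x^\circ$ is a normal vector.

Its length is at most $\|\eta y\|+\|\Gamma(t)\|+a_w+\theta\le4q/50<q\tau_{\mathcal M_0}$. By (F2), $x(y,w)$ lies in $\mathcal M_0(q)$ and projects to $x^\circ$.

**• Putting the Bounds Together**

Let $T_0$ be the set of $t_v$ over nodes of level $R+1$ with $p_R$ even. At the point of $\mathcal M$ with parameter $z$, set $g=({\rm dist}(z_1,T_0)/6)^\alpha$. Then Assumption 2 holds.

Apply Proposition 1, with the last $d+2$ coordinates and the scratch tokens as the tail. It gives two points of $\mathcal M(q)$ with the same output. By (4), $f$ is zero at one and at least $\rho_{R+1}^\alpha$ at the other. So the error is at least $\frac12\rho_{R+1}^\alpha$.

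Finally, $\rho_{R+1}$ equals $\kappa^R$ for $\beta=2$ and $\kappa^{2^R-1}$ for $\beta=3$. Both $\ln(1/\kappa)$ and $\ln(2N^{2L}+d+2)$ are at most an absolute multiple of $B$. ∎

### 4.3 Proof of Theorem 2

We design a protocol in two stages. The second stage uses a discrete summary of the noise to shrink the error by a large factor in each round. No continuous map can always produce a valid discrete summary. The first stage therefore either finds one or locates the projection directly.

The first stage is a continuous form of prune-and-search [Megiddo, 1984]. It is related to the adaptive measurements of Krieg, Novak and Ullrich [2024], whose choice of the next measurement is discontinuous and so is unavailable here.

Let $\delta$ be a small constant multiple of $\epsilon^{1/\alpha}$, and put $Z=Z_\delta$ and $\zeta^*=A\bar x$. An *estimate* is a continuous function $\zeta$ of the board with values in the convex hull of $A\mathcal M$. Its error is $e(\zeta)=\|\zeta-\zeta^*\|\lesssim1$. By Lemma 1, $g\circ A^{-1}$ has an $\alpha$-Hölder extension from $A\mathcal M$ to $\mathbb R^{d_0}$ with constant $O(1)$. It therefore suffices to reach error $O(\delta)$. All accuracy and sparsity claims below are for $x\in\mathcal M(q)$.

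**• Three Subroutines**

*Sparse messages.* A bounded vector with at most $n$ nonzero entries costs $2n$ numbers, whatever its length. Indeed, a Vandermonde matrix with $2n$ rows is injective on the compact set of such vectors, and its inverse extends continuously by Tietze's theorem.

*Rounding.* Triangulate $\mathbb R^{d_0}$ with simplices of diameter at most $\delta$, and assign each vertex to a nearest point of $AZ$. Barycentric coordinates give continuous probability weights $\omega_z(\zeta)$, $z\in Z$, of which at most $d_0+1$ are nonzero. They satisfy
$$\omega_z(\zeta)>0\quad\Longrightarrow\quad\|Az-\zeta^*\|\le2e(\zeta)+3\delta.\tag{5}$$
Once $(\omega_zy_z)_z$ is written, $\sum_z\omega_zF_z(y_z)$ is a continuous function of the board for any bounded continuous $F_z$, since each term tends to zero with $\omega_z$.

*Selection.* For scores $\ell_z$ on a finite list of points of $\mathcal M$, let ${\rm sel}(\ell)$ be the average of the $Az$ with weights proportional to $\sigma(\min\ell+\delta^2-\ell_z)$.

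Suppose the board determines weights $a_z\in[0,1]$, of which at most $n$ are nonzero. In one round of size $O(Pn)$, the groups write their contributions to $a_z\|x-z\|^2$. Set $\ell_z=a_z\|x-z\|^2+(1-a_z)D$. Then $\ell_z\ge\|x-z\|^2$, with equality when $a_z=1$. By (2), with $C_*=\sqrt{2/(1-q)}$,
$$e({\rm sel}(\ell))\le C_*(\|z-\bar x\|+\delta)\quad\text{whenever }a_z=1.\tag{6}$$

**• Summaries and Obstacles**

Let $\eta$ be a small constant multiple of $\delta^{2/J}$. Let $\mathcal U$ consist of the nonzero vectors $(I-\Pi_z)(z'-z)$, for $z,z'\in Z$, normalized to unit length. Call $\hat x$ a *summary* if $|\langle u,x-\hat x\rangle|\le\eta$ for all $u\in\mathcal U$. The summaries form a convex set.

The coordinates of group $i$ lie in a fixed ball of radius $O(1)$. Apply Lemma 2 on that ball, with accuracy $\eta/P$ and the restrictions of $\mathcal U$ to $I_i$. Extend the resulting map by radial retraction. This gives a probability vector $p^i$ with at most
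$$m\lesssim(P/\eta)^6\ln^3\delta^{-1}$$
nonzero entries. Concatenating one supported codeword from each group gives a summary.

Choose disjoint closed intervals $\Theta_z\subset(0,1/m)$, $z\in Z$, of positive length. Let $\chi_z$ be continuous, zero to the left of $\Theta_z$ and one to its right. Number the codewords by $c=0,1,\dots$, and define
$${\rm code}_{i,z}=\sum_c2^c\chi_z(p^i_c).$$
If no entry of $p^i$ lies in $\Theta_z$, this is an integer whose binary digits list some supported codewords. The list is nonempty because the largest entry is at least $1/m$. Fix a bounded continuous decoder ${\rm dec}_i$ that sends each such integer to the first codeword listed.

Let $\psi$ be a continuous curve, defined on $[0,1]$, that stays in the convex hull of $A\mathcal M$ and equals $Az$ on $\Theta_z$. The *obstacles* of group $i$ are the images under $\psi$ of the $m$ largest entries of $p^i$. They depend continuously on that group's coordinates. By construction,
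$$Az\text{ is not an obstacle of any group}\quad\Longrightarrow\quad({\rm dec}_i({\rm code}_{i,z}))_i\text{ is a summary.}\tag{7}$$

**• Searching Among the Obstacles**

Put $S=\lceil(m+1)^{1/J}\rceil$. Pad each group's list of obstacles to length $S^J$ with copies of a fixed point at distance $4\,{\rm diam}(A\mathcal M)$ from $A\mathcal M$. Let $r_{i,j}(\zeta)$ be the distance from $\zeta$ to its $S^{J-j}$-th nearest obstacle in group $i$, counted with multiplicity. This is continuous in the input and 1-Lipschitz in $\zeta$.

We construct estimates $\zeta_0,\dots,\zeta_J$ with
$$e(\zeta_j)\le\tfrac14r_{i,j}(\zeta^*)+2C_*\delta\qquad\text{for all }i.\tag{8}$$
Because of the padding, any fixed $\zeta_0\in A\mathcal M$ works.

Given $\zeta_j$, put $\lambda=16C_*$. Use the $O(\ln\delta^{-1})$ scales $h=\delta,2\delta,4\delta,\dots$, up to a constant that exceeds all distances from $A\mathcal M$ to obstacles. Group $i$ gives each pair $(h,z)$, with $z\in Z_h$, the weight
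$$a_{i,h,z}=\min\Big\{1,\ \sigma\Big(2-\frac{\max\{r_{i,j+1}(Az),\ \|Az-\zeta_j\|-\frac12r_{i,j}(\zeta_j)\}}{\lambda h}\Big)\Big\}.$$

We claim that $O(S)$ weights are nonzero for each $i$ and $h$. There are two cases.

- If $r_{i,j}(\zeta_j)\le8\lambda h$, all supported $Az$ lie within $6\lambda h$ of $\zeta_j$. There are $O(1)$ such points.
- Otherwise, each supported $Az$ has $S^{J-j-1}$ obstacles within distance $2\lambda h$. These are at distance less than $r_{i,j}(\zeta_j)$ from $\zeta_j$, and fewer than $S^{J-j}$ obstacles are that close. Each obstacle is counted for $O(1)$ points $z$, which proves the claim.

The groups write these sparse vectors. Let $\zeta_{j+1}$ be the result of selection on the combined list.

To check (8), fix $i$. Take the least scale $h$ with $\lambda h\ge2r_{i,j+1}(\zeta^*)$, and take $z\in Z_h$ within $h$ of $\bar x$. Then $r_{i,j+1}(Az)\le\lambda h/2+h\le\lambda h$. From (8) and the Lipschitz property,
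$$\|Az-\zeta_j\|\le h+e(\zeta_j)\le h+\tfrac13r_{i,j}(\zeta_j)+\tfrac83C_*\delta\le\tfrac12r_{i,j}(\zeta_j)+\lambda h.$$
Hence $a_{i,h,z}=1$. Since $h\le\delta+4r_{i,j+1}(\zeta^*)/\lambda$, inequality (6) gives (8) for $j+1$.

After the search, the groups write $(\omega_z(\zeta_J)\,{\rm code}_{i,z})_z$. The board then determines
$$\hat x=\sum_z\omega_z(\zeta_J)\,({\rm dec}_i({\rm code}_{i,z}))_i.$$
We claim that *either $\hat x$ is a summary or $e(\zeta_J)\lesssim\delta$*. If $\hat x$ is not a summary, then by (7) some supported $Az$ is an obstacle of some group $i$. Then (5) gives $r_{i,J}(\zeta^*)\le2e(\zeta_J)+3\delta$, and (8) yields $e(\zeta_J)\lesssim\delta$.

**• Contracting the Error**

Given an estimate $\zeta$, the groups write their contributions to the $d$ tangent coordinates of each $\omega_z(\zeta)\Pi_zx$. For supported $z$ and all $z'\in Z$, define
$$\ell^z_{z'}=\|z'\|^2-\|z\|^2-2\langle\Pi_zx,z'-z\rangle-2\langle\hat x,(I-\Pi_z)(z'-z)\rangle.$$
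The next estimate is $\zeta^+=\sum_z\omega_z(\zeta)\,{\rm sel}(\ell^z)$.

Suppose $\hat x$ is a summary. By (F1), $\ell^z_{z'}$ is within $\eta\Lambda\|z'-z\|^2$ of $\|x-z'\|^2-\|x-z\|^2$. Compare any $z'$ contributing to ${\rm sel}(\ell^z)$ with a point of $Z$ within $\delta$ of $\bar x$. Inequality (2) gives
$$(1-q)\|z'-\bar x\|^2\le3\delta^2+2\eta\Lambda\big(\|z'-\bar x\|^2+\delta^2+2\|z-\bar x\|^2\big).$$
For $\eta\le(1-q)/(4\Lambda)$, this, (5) and Lemma 1 imply $e(\zeta^+)\lesssim\delta+\sqrt\eta\,e(\zeta)$. Taking the constant in $\eta$ small enough,
$$e(\zeta^+)\le O(\delta)+\tfrac12\delta^{1/J}e(\zeta).$$
So $J$ rounds, starting from $\zeta_J$, give an estimate $\zeta'$ with error $O(\delta)$.

**• Putting the Bounds Together**

At least one of $\zeta_J$ and $\zeta'$ has error $O(\delta)$. Apply selection with
$$a_z=\min\{1,(d_0+1)(\omega_z(\zeta_J)+\omega_z(\zeta'))\}.$$
By (5) and (6), the result has error $O(\delta)$.

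The protocol has $2J+1+J+1$ rounds. Its size is
$$O(JP^2S\ln\delta^{-1})=O\big(\delta^{-12/J^2}\ln^{13}(D/\delta)\big).$$
Lemma 3 completes the proof. ∎

### 4.4 Proof of Theorem 3

We build a lookup circuit and apply Lemma 4. Keep $\delta$ and $\zeta^*$ as above, and suppose $\zeta$ has been computed with $\|\zeta-\zeta^*\|\le\rho\lesssim1$.

**• Addressing**

We use shifted grids, as in Yarotsky [2018]. Let $\omega_0$ be the 2-periodic trapezoid equal to one on $[-\frac13,\frac13]$ and zero on $[\frac23,\frac43]$, and let $\omega_1=1-\omega_0$. For $e\in\{0,1\}$, let ${\rm st}_e$ be continuous, piecewise linear, and equal to $n$ on $[n-\frac23,n+\frac23]$ for integers $n\equiv e\pmod2$.

For $e\in\{0,1\}^{d_0}$, the weights $\prod_i\omega_{e_i}(\zeta_i/\rho)$ sum to one. Whenever a weight is positive, $(\rho\,{\rm st}_{e_i}(\zeta_i/\rho))_i$ is a grid point within $O(\rho)$ of $\zeta^*$. Only $O(\rho^{-d})$ grid points can occur. A linear map gives them distinct scalar labels, and each label determines a point $z\in\mathcal M$ with $\|z-\bar x\|\lesssim\rho$.

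This takes $O(1)$ gates with $O(1/\rho)$ pieces on the relevant range. Any affine function of $x$ whose coefficients depend on $z$ is then a single gate with $O(D\rho^{-d})$ pieces. We run each step below for every $e$ and average with the weights.

**• Search Step**

To reach accuracy $\rho'\le\rho$, put $h=\rho'\sqrt{(1-q)/3}$. List the points of $Z_h$ within $O(\rho)$ of $z$ as $z_1,\dots,z_n$, with repetitions allowed and $n\lesssim(\rho/\rho')^d$. One of them is within $h$ of $\bar x$. Compute
$$\ell_a=\|z_a\|^2-2\langle x,z_a\rangle,\qquad b_a=\sigma\Big(1-h^{-2}\sum_{a'}\sigma(\ell_a-\ell_{a'})\Big).$$
A minimizer of $\ell$ has $b_a=1$, and $b_a>0$ forces $\ell_a<\min\ell+h^2$. Average the $Az_a$, using the increments of $\min\{1,b_1+\dots+b_a\}$ as weights. By (2), the error is at most $\rho'$. The step has depth $O(1)$, $O(n^2)$ gates and $O(D\rho'^{-d}+n^2)$ pieces.

**• Newton Step**

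Under Assumption 3 and for small $\rho$, we have $\bar x=\varphi_z(a^*)$ with $\|a^*\|\lesssim\rho$. The function $G(a)=\|x-\varphi_z(a)\|^2$ has second and third derivatives of size $O(1)$. By (2), $\nabla G(a^*)=0$ and $\nabla^2G(a^*)\succeq2(1-q)I$. Hence $\nabla^2G(0)\succeq(1-q)I$, and
$$a=-\nabla^2G(0)^{-1}\nabla G(0)$$
is within $O(\rho^2)$ of $a^*$.

The entries of $\nabla G(0)$ and $\nabla^2G(0)$ are affine in $x$. Compute $a$ by Cramer's rule, approximating the reciprocal of the determinant to $O(\rho^2)$ with $O(1/\rho)$ pieces. For some constant $C_1$ and all $\rho\le1/C_1$, the estimate $A(z+D\varphi_z(0)a)$ then has error at most $C_1\rho^2$. This step uses $O(1)$ gates.

**• Putting the Bounds Together**

Starting from a fixed point of $A\mathcal M$, $J$ search steps with $\rho'/\rho=\delta^{1/J}$ reach accuracy $O(\delta)$. Each has $n^2\lesssim\delta^{-2d/J}\le\delta^{-d}$.

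Under Assumption 3, two search steps reach accuracy $\delta^{2^{-J}}/C_1$ with $O(\delta^{-d2^{-J}})$ gates. Then $J$ Newton steps reach $\delta/C_1$. For $x\in\mathcal M$, the estimate $Ax$ is already exact.

In each case, a final addressing step looks up $g(z)$ and has error $O(\delta^\alpha)\le\epsilon$. ∎

## 5 Conclusion and Discussion

Input noise forces a causal transformer of fixed depth to use polynomially many scratch tokens, and the optimal exponent decays as the inverse square of the depth.

The lower bound concerns uniform approximation, and we make no claim about mean-square error. It uses both the mask and a growing ambient dimension. Neither can be dropped while the heads are unrestricted. As in the proof of Lemma 3, two blocks approximate any continuous function once $2D+1$ sums of the input can be stored. They fit in $O(D)$ scratch tokens or, without a mask, in three extra rows of the input tokens.

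Two questions remain open. Theorem 2 uses exact arithmetic and very many heads, and with polynomially many heads the exponent lies between orders $1/L^2$ and $1/L$. With polylogarithmically many scratch tokens and Assumptions 1 and 2 alone, our bounds place the depth between $(\ln\epsilon^{-1})^{1/3-o(1)}$ and $O((\ln\epsilon^{-1})^{1/2})$.

## Appendix A. Proofs of the Basic Tools

### A.1 Proof of Lemma 1

By (F3) and the volume bound, $O(1)$ geodesic balls of radius $O(1)$ cover $\mathcal M$. Connectedness then bounds the geodesic diameter, and part 2 follows from (F3).

Write $x=\bar x+u$. By (F2), both points $\bar x\pm u/q$ project to $\bar x$. This gives $2|\langle u,z-\bar x\rangle|\le q\|z-\bar x\|^2$, and hence (2). Moreover $\tau_{\mathcal M}(\bar x)\le{\rm diam}\,\mathcal M$. Otherwise $\pi_{\mathcal M}$ would retract a ball onto $\mathcal M$, contradicting $H_d(\mathcal M;\mathbb Z_2)\ne0$. This proves part 1.

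For part 3, let $A$ project orthogonally onto the span of $Z_h$ and the tangent spaces at its points. A chord of length at least $\sqrt h$ is within $2h$ of this span. A shorter chord makes an angle $O(\sqrt h)$ with it, by (F1) and (F3). Take $h$ to be a small constant. ∎

### A.2 Proof of Lemma 2

If $|u|>\gamma$, subtracting a suitable $\pm\gamma w_j$ lowers $\|u\|^2$ by more than $\gamma^2$. So the sums of at most $\gamma^{-2}$ such terms form a $\gamma$-cover $\mathcal C_\gamma$ of the unit ball in $|\cdot|$. Its cardinality satisfies $\ln\#\mathcal C_\gamma\le\gamma^{-2}\ln(2n+1)$.

Take $\mathcal C=\mathcal C_{\eta/3}$ and $\gamma=\eta/(3\ln(4\,\#\mathcal C))$. Following the exponential-shift method of Miller et al. [2015], draw independent exponentials $E_c$ of mean $\gamma$, and set $S_c(u)=E_c-|u-c|$. With probability at least $\frac34$, every $E_c$ is at most $\eta/3$.

Fix $u$. Condition on the indices of the $m$ largest scores and on all the other scores. By memorylessness, the $m$ excesses over the next score are independent, and each stochastically dominates an exponential of mean $\gamma$. So the probability that more than $m$ scores lie within $3\gamma$ of the maximum is at most $(1-e^{-3})^m$.

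Take $m=\lceil21\ln(2\,\#\mathcal C_\gamma)\rceil$, which has the stated order. By a union bound, we can fix shifts $E_c\le\eta/3$ for which this event occurs at no point of $\mathcal C_\gamma$. The scores are 1-Lipschitz in $|\cdot|$. Hence at every point of the ball, at most $m$ of them are within $\gamma$ of the maximum.

Let $p_c$ be proportional to $\sigma(S_c-\max S+\gamma)$. Since $\max S\ge-\eta/3$, the inequality $p_c>0$ implies $|u-c|\le2\eta/3+\gamma\le\eta$. ∎

### A.3 Proof of Lemma 3

One block can approximate, uniformly on compact sets, any continuous update of the data rows of the form $\sum_{j\le i}\psi_{ij}(h_i,h_j)$. Indeed, the positional encodings are distinct, so the $\psi_{ij}$ define a single continuous function of $(h_i,h_j)$. It is a uniform limit of linear combinations of ReLUs of affine functions [Leshno et al., 1993]. Because of the constant row, each such term is one head. We set all FFNs to zero.

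Kolmogorov's theorem [1957] provides, on any cube in $\mathbb R^n$, $2n+1$ continuous *inner sums* $X_a(u)=\sum_j\phi_{aj}(u_j)$. Every continuous function on the cube equals $\sum_a\chi_a(X_a)$ for some continuous $\chi_a$.

The first block stores the inner sums of each group $I_i$, $i\ge2$, in the five spare rows of $I_{i-1}$. These tokens come later, and $2^i+1\le5\cdot2^{i-2}$. The single coordinate of $I_1$ serves as its own inner sum.

Consider a number written by group $i$. By Stone–Weierstrass, it is approximately a sum of products of a function of $x_{I_i}$ and a function of the earlier board. Applying Kolmogorov's theorem to both factors gives the form $\sum_{a,b}\chi_{ab}(X_a,Y_b)$. Here the $Y_b$ are the at most $2K+1$ inner sums of the board, or a single constant if the board is empty.

We use one fresh token for each $b$. It computes $Y_b$ in one block and $\sum_a\chi_{ab}(X_a,Y_b)$ in the next. In a third block, another fresh token sums over $b$. All numbers of a round are handled in parallel, and the output is treated as one more round. This gives the stated counts. The finitely many approximations compose by uniform continuity on compact neighborhoods of the exact ranges. ∎

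### A.4 Proof of Lemma 4

As in the Interaction Lemma of Havrilla and Liao [2024], add $\Omega(\langle\mathcal I_i,\mathcal I_{i_0}\rangle+\langle\mathcal I_j,\mathcal I_{j_0}\rangle-2)$ to the score of a head. For large $\Omega$, the head then acts only on the pair $(i_0,j_0)$.

Give each gate a token, in order of depth. One block copies $u$ into its second row, using score $1$. In the next block, a head with score $\pm u-t$ adds $\sigma(\pm u-t)(cy_j+c')$ to its first row. A piecewise linear function with $n$ pieces is a combination of $O(n)$ such ReLUs. ∎

## Appendix B. Proof of Proposition 1

We use a Borsuk–Ulam theorem for products of spheres that goes back to Ramos [1996]. Sign vectors $\nu$ act on $X=\prod_j\mathbb S^{\Delta_j}$ factor by factor. Write $\nu_E=\prod_{j\in E}\nu_j$.

**Lemma 5.** *Let $F_1,\dots,F_n:X\to\mathbb R$ be continuous, with $F_i(\nu u)=\nu_{E_i}F_i(u)$ for nonempty sets $E_i$. Suppose that for each $j$, at most $\Delta_j$ indices $i$ have $\max E_i=j$. Then the $F_i$ have a common zero.*

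*Proof.* Each $F_i$ is a section of a line bundle over $\prod_j\mathbb{RP}^{\Delta_j}$ whose first Stiefel–Whitney class is $\sum_{j\in E_i}t_j$, in the ring $\mathbb F_2[t]/(t_j^{\Delta_j+1})_j$. If there were no common zero, the product of these classes would vanish. But its lexicographically leading monomial $\prod_it_{\max E_i}$ has coefficient one and is nonzero in this ring. ∎

**• A Family of Tables**

Let $\mathcal J$ consist of the pairs $j=(r,i)$ with $1\le r\le R$ and $1\le i\le b$, in lexicographic order. Write $\mathcal J_r$ for the pairs with first entry $r$.

A *slot* of type $(r,i)$ is a node of level $r$ together with a string of $i-1$ bits. There are $m_j=(NW)^{r-1}2^{i-1}$ such slots. Put $\Delta_j=\lfloor m_j/(2Rb)\rfloor$.

There is a continuous odd map $\xi_j:\mathbb S^{\Delta_j}\to[-1,1]^{m_j}$ for which all but at most $\Delta_j$ coordinates equal $\pm1$. To construct it, view a point of the sphere as a polynomial of degree at most $\Delta_j$, and evaluate it at $1,\dots,m_j$. The $(\Delta_j+1)$-th smallest absolute value is positive, hence bounded below by compactness. Divide by this bound and clip to $[-1,1]$.

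Write $p[1],\dots,p[b]$ for the bits of $p$, with the least significant last. For $u\in X$ and $v$ of level $r$, define
$$y_v(u)=\sum_{p=0}^{N-1}p\prod_{i=1}^b\frac{1+(-1)^{p[i]}\,\xi_{(r,i)}(u_{(r,i)})_{(v,\,p[1],\dots,p[i-1])}}2.$$
The products form a probability distribution on $p$, so $y(u)$ is a table. For a function $F$ on $X$, let $\hat F_E(u)=\mathbb E_\nu[\nu_EF(\nu u)]$ with $\nu$ uniform. Then
$$F(\nu u)=\sum_E\nu_E\hat F_E(u),\qquad\hat F_E(\nu u)=\nu_E\hat F_E(u).$$

**• The Equations**

Count the constant tokens as part of level $R$. We impose $\hat F_E(u)=0$ in two cases.

1. $F$ is a coordinate of a token of level $r\le L$ after one of the $L$ blocks, $E\subseteq\mathcal J_{\ge r}$, and $\max E\in\mathcal J_{>r}$.
2. For some key, tail token and block $t$, $F$ is a coordinate of the attention output received from levels greater than $t$, summed over all heads. Here $E\cap\mathcal J_t=\emptyset$ and $\max E\in\mathcal J_{>t}$.

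The number of equations with $\max E=j=(r',i)$ is at most
$$\sum_{r<r'}(NW)^{r-1}Lk\,N^{r'-r}2^{i-1}+W^Ln_0Lk\,N^{r'-2}2^{i-1}\le\frac{2Lk}Wm_j+\frac{Lk}Wm_j\le\frac{m_j}{2Rb}.$$
Lemma 5 gives a common solution $u$.

**• The Output Ignores the Last Level**

Consider the tables $y(\nu u)$ as $\nu$ varies. By causality, a token of level $r\le L$ does not see the signs in $\mathcal J_{<r}$. By the first family of equations, its states therefore depend only on the signs in $\mathcal J_r$.

We claim that, for every key, the tail states after $t$ blocks depend only on the signs in $\mathcal J_{\le t}$. This is clear for $t=0$. In block $t$, the contributions from the tail and from levels at most $t$ have this property by induction.

The contribution from higher levels does not depend on the signs in $\mathcal J_t$, since neither the querying token nor the tokens it reads depend on them. This is the saving exploited by Chen, Peng and Wu [2024]. Its coefficients with $E\cap\mathcal J_t\ne\emptyset$ thus vanish at $u$. The second family of equations removes all other coefficients that meet $\mathcal J_{>t}$. This proves the claim, so the output is independent of the signs in $\mathcal J_R$.

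**• Choosing the Walk**

Choose a key and digits $p_1,\dots,p_R$ uniformly at random. They specify one uniformly distributed slot of each type $j$. The probability that some specified slot has a value other than $\pm1$ at $u$ is at most $\sum_j\Delta_j/m_j\le\frac12$. Fix a choice for which this does not happen.

Choose each $\nu_{(r,i)}$ so that the specified slot takes the value $(-1)^{p_r[i]}$ at $\nu u$. The walk through $y(\nu u)$ then reads exactly $p_1,\dots,p_R$. Flipping $\nu_{(R,b)}$ changes the last bit of $p_R$ and leaves the output unchanged. ∎
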